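# How much of a triangle-free linear dynamic network survives a flagged reconstruction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Dimovska and Materassi for triangle-free linear dynamic networks either certifies the topology or returns a flagged subgraph of it. We ask how much of the network this subgraph must contain. In general it need contain nothing: on the three-dimensional cube with unit gains, every edge is removed. We then determine the worst case up to constant factors. For networks driven by unit white noise, with in-degree at most $\Delta$ and $\mathcal H_\infty$ norm at most $\gamma<1$, the strongest edge that can be lost has $\mathcal H_2$ norm of order $\gamma^3$. The largest fraction of the edge energy that can be lost is of order $\min\{1,\Delta\gamma^4\}$. The same scale governs random two-layer networks, where the threshold is sharp: edges above it are safe, and every edge below it passes the removal test up to an almost exponentially small error.

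## 1. Introduction

Many reconstruction methods delete an edge as soon as some set of signals separates its endpoints. The SGS algorithm (Spirtes et al., 2000) does this for static models, and the Mixed Delay (MD) algorithm (Dimovska and Materassi, 2017) does it for dynamic networks with direct feedthroughs. Such methods avoid false positives, but cancellations can make them delete true edges. For static models without triangles, these failures are detectable (Zhang and Spirtes, 2008). For dynamic networks without triangles, the UTF-SR algorithm (Dimovska and Materassi, 2020) either certifies its output or flags it as only a lower bound for the skeleton. The empty graph is also a lower bound, so it is natural to ask what a flagged output is worth.

Earlier work mostly concerns whether an error occurs. Raskutti and Uhler (2018) and Dimovska and Materassi (2020) give four-cycles that lose one edge. Uhler et al. (2013) bound the volume of parameters for which at least one partial correlation is misleadingly small. Sondhi and Shojaie (2019) weaken the faithfulness assumption by using small conditioning sets.

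The closest positive result is Theorem 3.23 of Boege et al. (2023). It implies that, in the static case, testing only the empty and the full conditioning set never disconnects a network. Simultaneous separations by arbitrary sets have been studied for general covariance matrices (Matúš, 2005; Lněnička and Matúš, 2007; Drton and Xiao, 2010). Whether a non-diagonal matrix can have all its pairs separated is a question from that literature, and we claim no priority for the bare existence of such a matrix. To our knowledge, the size of the loss on triangle-free networks has not been bounded from either side.

We give matching bounds. The upper bounds allow feedback and dynamics of any order, and they assume no faithfulness. The lower bounds are attained by static networks. We also show that, at finite precision, total loss is typical in a natural random model.

Section 2 recalls the algorithm and states the problem. Section 3 gives a network with empty output. Section 4 contains the main results, Section 5 two further examples, and Section 6 the conclusions.

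## 2. Preliminary notions

### 2.1 Networks

**Definition 1 (Triangle-free network).** A network is a model $y=H(z)y+e$ in which $H$ is real-rational with zero diagonal, $H$ and $(I-H)^{-1}$ are causal and stable, and $\Phi_e=I$. It has the edge $y_i\to y_j$ when $H_{ji}\ne0$. Its *skeleton* is obtained by forgetting orientations. The network is *triangle-free* if it has no loop of length two and its skeleton has no triangle.

White noises with unequal variances reduce to this case by rescaling the nodes, which affects none of the tests below. We write $\|H\|_\infty=\max_{|z|=1}\|H(z)\|$. The *energy* of an edge is $\|H_{ji}\|_2^2=\sum_{t\ge0}h_{ji}(t)^2$, where $h_{ji}$ is the impulse response.

**Definition 2 (Two-layer network).** For a constant real matrix $W$, the two-layer network has sources $x_i$ and sinks $w_k$ related by $w=Wx+\varepsilon$. All components of $x$ and $\varepsilon$ are uncorrelated unit white noises.

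Two-layer networks are bipartite, hence triangle-free.

### 2.2 The reconstruction algorithm

> **UTF-SR (Dimovska and Materassi, 2020)**
>
> 1. Let $\overline G$ join $y_i$ and $y_j$ when $(\Phi_y^{-1})_{ij}\not\equiv0$. This is the support of the non-causal Wiener filters.
> 2. Remove each edge $\{y_i,y_j\}$ that lies in a triangle of $\overline G$ and passes the following three tests, each for some conditioning set $S$.
>    - MD1: $y_i(0)$ has coefficient zero in the least-squares estimate of $y_j(0)$ from $S$ and $\{y_i(t)\}_{t\le0}$.
>    - MD2: the samples $\{y_i(t)\}_{t<0}$ have coefficient zero in the estimate of $y_j(0)$ from them and $S$.
>    - MD3: the same as MD2, with $i$ and $j$ exchanged.
> 3. Flag the output if some triangle of $\overline G$ has lost more than one edge.

A conditioning set is built from nodes adjacent in $\overline G$ to $y_i$ or $y_j$. Each chosen node contributes its past, with or without its present. The set contains neither the estimated sample nor the tested samples. Triangles and neighborhoods always refer to $\overline G$. The MD algorithm applies the same tests to all pairs and allows conditioning on any nodes.

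A true edge is *lost* if it is missing from the output. Step 1 loses nothing, because $(\Phi_y^{-1})_{ji}=-H_{ji}$ on every edge $y_i\to y_j$ of a triangle-free network.

**Definition 3 (Worst-case loss).** The *loss* of a network with $H\neq 0$ is the energy of its lost edges divided by the energy of all its edges. We let $L(\Delta,\gamma)$ be the supremum of the loss over triangle-free networks, of any size, with in-degree at most $\Delta$ and $\|H\|_\infty\le\gamma$.

### Flagged Output Problem

Determine how strong a lost edge can be, how large $L(\Delta,\gamma)$ is, and when the output can be empty.

## 3. Counterexample to any guarantee without assumptions on the gains

Consider four sources and four sinks with
$$w_k=\sum_{j\ne k}x_j+\varepsilon_k,\qquad k=1,\dots,4 .$$
The skeleton is the cube. For every two-layer network,
$$\Phi_y=\begin{pmatrix}I&W^\top\\ W&I+WW^\top\end{pmatrix},\qquad 
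\Phi_y^{-1}=\begin{pmatrix}I+W^\top W&-W^\top\\ -W&I\end{pmatrix}. \tag{1}$$
Here $\overline G$ is the cube together with a clique on the sources, so every edge is tested.

In a two-layer network, samples at different times are uncorrelated. Hence MD2 and MD3 always pass, and MD1 asks for a vanishing partial covariance at time zero. In particular, all edges between sources are removed using $S=\emptyset$.

Now consider the true edge $x_1\to w_2$. The signal
$$w_2-\tfrac12(w_3+w_4)+x_2=\varepsilon_2+\tfrac12(x_3+x_4-\varepsilon_3-\varepsilon_4) \tag{2}$$
is uncorrelated with $x_1,x_2,w_3,w_4$. The estimate of $w_2$ from these four signals is therefore $\frac12(w_3+w_4)-x_2$, which does not involve $x_1$. Since $x_2,w_3,w_4$ are neighbors of $x_1$ in $\overline G$, the edge is removed. Permuting the indices removes all twelve edges, so **the output is empty**.

The loss is caused by the search over conditioning sets. By (1), the skeleton of a two-layer network consists exactly of the pairs on which both $\Phi_y$ and $\Phi_y^{-1}$ are nonzero.

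## 4. Main Results

We first compute all the tests in a two-layer network. For an edge $x_i\to w_k$, a conditioning set is described by the set $T\not\ni k$ of sinks that it *contains* and the set $U\not\ni i$ of other sources that it *omits*.

**Lemma 1 (Two-layer tests).** *The coefficient of $x_i$ in the corresponding estimate of $w_k$ is*
$$\beta_{ki}(T,U)=W_{ki}-W_{kU}W_{TU}^\top\,(I+W_{TU}W_{TU}^\top)^{-1}W_{Ti}. \tag{3}$$

*Proof.* Put $\tilde w_l=w_l-\sum_{j\notin U}W_{lj}x_j=W_{lU}x_U+\varepsilon_l$. These signals are uncorrelated with the sources outside $U$. The estimate of $w_k$ is therefore
$$\sum_{j\notin U}W_{kj}x_j+W_{kU}W_{TU}^\top(I+W_{TU}W_{TU}^\top)^{-1}\tilde w_T .$$
Collecting the terms in $x_i$ gives (3). ∎

Formula (3) involves only the rows $T\cup\{k\}$ and the columns $U\cup\{i\}$. A cancellation in a submatrix therefore persists in the whole network. This lets us prescribe the output.

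**Theorem 2 (Every bipartite graph is a flagged output).** *Let $A,A'$ be disjoint finite sets. There is a connected triangle-free causal graph on $A\cup A'$ and eight more nodes, containing all edges from $A$ to $A'$, with the following property. For every $F\subseteq A\times A'$, some choice of positive gains makes UTF-SR return a flagged graph whose edge set is exactly $F$.*

*Proof.* Start from the cube. Let each node of $A$ be a source feeding $w_2,w_3,w_4$, and each node of $A'$ a sink fed by $x_1,x_3,x_4$, all with unit gains. Give gain $1$ to the pairs in $(A\times A')\setminus F$. Give the pairs in $F$ positive gains that are algebraically independent over $\mathbb Q$.

Any two sources share a child, so all entries of $W^\top W$ are positive. Thus every edge is tested, and all the other sources are available for conditioning.

Every edge of gain $1$ lies in an induced unit-gain cube. Such a cube is obtained by replacing $x_1$ with a node of $A$, or $w_2$ with a node of $A'$, as needed. The two sinks used in (2) are children of the tested source, so they are also available. By Lemma 1, the edge is removed.

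For an edge of $F$, the second term of (3) is a rational function over $\mathbb Q$ of the other gains. Hence (3) never vanishes, and the edge is kept. The edges between sources are removed, and the triangles on the original eight nodes raise the flag. ∎

We now turn to guarantees for general dynamics. Regard $H$ as a convolution operator on $\ell^2(\{1,\dots,n\}\times\mathbb Z)$. Its norm is $\|H\|_\infty$, and we write $H^\top$ for its adjoint. Let $u_j$ be the unit vector at $(j,0)$, and put
$$r_j=\max\{\|Hu_j\|,\|H^\top u_j\|\}.$$
Then
$$r_j\le\|H\|_\infty,\qquad \sum_j r_j^2\le2\sum_{i,j}\|H_{ji}\|_2^2. \tag{4}$$

The next lemma uses a walk expansion in the spirit of Malioutov et al. (2006). The absence of triangles removes its second-order term for every conditioning set.

**Lemma 3 (Cancellations are of third order).** *Let $y_i\to y_j$ be an edge of a triangle-free network with $\|H\|_\infty\le\gamma<1$. Let $S$ be any set of samples not containing $y_j(0)$. Let $v$ be a unit vector supported on samples of $y_i$ outside $S$. If $y_j(0)$ and $v^\top y$ have zero partial covariance given $S$, then*
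$$|u_j^\top Hv|\le49\,\gamma^2r_j .$$

*Proof.* Since $|u_j^\top Hv|\le r_j$, we may assume $\gamma\le1/7$. The covariance operator of $y$ is $I+\Theta$, where
$$\Theta=\sum_{a+b\ge1}H^a(H^\top)^b,\qquad \|\Theta\|\le\psi(\gamma):=(1-\gamma)^{-2}-1<1 .$$
Let $P$ be the coordinate projection onto $S$. We have $Pu_j=Pv=0$ and $u_j^\top v=0$, so the partial covariance equals
$$u_j^\top\Theta v-u_j^\top\Theta P(I+P\Theta P)^{-1}P\Theta v=\sum_{p\ge0}(-1)^p\,u_j^\top\Theta(P\Theta)^pv .$$

Expand this absolutely convergent series into words in $H$, $H^\top$ and $P$. The *degree* of a word is its number of factors $H$ or $H^\top$. The number of terms of degree $d$ is the coefficient of $x^d$ in
$$\frac{\psi(x)}{1-\psi(x)}=2x+7x^2+x^3\,\frac{24-14x}{1-4x+2x^2}. \tag{5}$$

The terms of degree one sum to $u_j^\top Hv$, because $H_{ij}=0$.

A term of degree two is the inner product of a vector supported on the skeleton neighbors of $y_j$ with a vector supported on those of $y_i$. Adjacent nodes have no common neighbor, so this term vanishes.

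A term of degree $d\ge3$ begins with $u_j^\top H$ or $u_j^\top H^\top$, so its modulus is at most $r_j\gamma^{d-1}$. The last fraction in (5) has nonnegative Taylor coefficients, and its value at $x=1/7$ is $22\cdot49/23<49$. These terms therefore sum to at most $49\gamma^2r_j$ in modulus. The whole series is zero, which proves the bound. ∎

We can now solve the Flagged Output Problem.

**Theorem 4 (Worst-case loss).** *Let $0<\gamma<1$ and let $\Delta\ge2$ be an integer.*

1. *In a triangle-free network with $\|H\|_\infty\le\gamma$, every lost edge has $\|H_{ji}\|_2\le70\gamma^3$. Some such network loses an edge with $\|H_{ji}\|_2\ge\gamma^3/10$.*
2. *The worst-case loss satisfies*
$$2^{-15}\min\{1,\Delta\gamma^4\}\ \le\ L(\Delta,\gamma)\ \le\ \min\{1,10^4\Delta\gamma^4\}.$$
3. *If $\Delta\gamma^4\ge2^{13}$, some network with complete bipartite skeleton, degree at most $\Delta$ and $\|H\|_\infty\le\gamma$ has empty output.*

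*The same statements hold for the MD algorithm.*

*Proof. Upper bounds.* Suppose $y_i\to y_j$ is lost. In whichever direction MD1 is run, it gives zero partial covariance between $y_j(0)$ and $y_i(0)$, given the other regressors. Lemma 3 with $v=u_i$ yields $|h_{ji}(0)|\le49\gamma^2r_j$.

One of MD2 and MD3 gives zero partial covariance between $y_j(0)$ and the whole strict past of $y_i$. Maximizing over unit vectors $v$ supported on that past yields
$$\Big(\sum_{t\ge1}h_{ji}(t)^2\Big)^{1/2}\le49\gamma^2r_j .$$
Hence $\|H_{ji}\|_2\le70\gamma^2r_j\le70\gamma^3$. At most $\Delta$ edges enter each node, so (4) bounds the loss by $2\cdot70^2\Delta\gamma^4\le10^4\Delta\gamma^4$. No restriction on the conditioning nodes was used.

*Lower bound for small degree.* Take
$$W=\begin{pmatrix}a&a\\a&b\end{pmatrix},\qquad a=\frac\gamma2,\qquad b=\frac{a^3}{1+a^2}\ge\frac{\gamma^3}{10}.$$
Then $\|W\|\le\gamma$. The columns are not orthogonal, so every edge is tested. By (3), $\beta_{22}(\{1\},\{1\})=0$. This completes part 1. The loss is at least $b^2/(4a^2)\ge\gamma^4/100$, which gives part 2 for $\Delta<32$.

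*Lower bound for large degree.* For $\Delta\ge32$, choose $m=4^\nu\ge16$ with $2m\le\Delta<8m$. Let $X_{lj}=(-1)^{l\cdot j}$, for $l,j\in\mathbb F_2^{2\nu}$, be the Sylvester–Hadamard matrix. It is symmetric and has norm $\sqrt m$.

Let $\phi=(1,1,1,-1)^{\otimes\nu}$, the standard bent function (Rothaus, 1976). It satisfies $X\phi=\sqrt m\,\phi$, as one checks for $\nu=1$ and extends by tensor products. Let $D=\{j:\phi_j=-1\}$. Then $0\notin D$ and $|D|=(m-\sqrt m)/2$. The indicator of $D$ is $(\mathbf 1-\phi)/2$, and $X\mathbf 1$ is supported at $0$. Consequently
$$X_{DD}\mathbf 1=\theta\mathbf 1,\qquad\theta=\sqrt m/2. \tag{6}$$

For $a>0$, consider
$$W=\begin{pmatrix}aX&aX\\aX&bX\end{pmatrix},\qquad b=\frac{a^3\theta|D|}{1+a^2\theta^2}.$$
Corresponding columns in the two halves have positive inner product, so every edge is tested. The skeleton is complete bipartite, so every conditioning set is allowed.

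Take the edge with indices $(k,i)$ in the lower right block. Choose $T=k+D$ among the upper rows and $U=i+D$ among the left columns. Put $P_1=\operatorname{diag}(X_{li})_{l\in D}$ and $P_2=\operatorname{diag}(X_{kj})_{j\in D}$. The identity $X_{k+l,i+j}=X_{ki}X_{li}X_{lj}X_{kj}$ gives
$$W_{TU}=aX_{ki}P_1X_{DD}P_2,\qquad W_{Ti}=aX_{ki}P_1\mathbf 1,\qquad W_{kU}=aX_{ki}\mathbf 1^\top P_2 .$$
By (3) and (6),
$$\beta_{ki}(T,U)=X_{ki}\Big(b-a^3\,\mathbf 1^\top X_{DD}(I+a^2X_{DD}^2)^{-1}\mathbf 1\Big)=0 .$$
Thus the whole lower right block is lost.

The ratio $b/a$ increases with $a$. It equals $1$ at $a=a_*$, where $a_*^2=4/(m(\sqrt m-2))$. The ratio $b/a^3$ decreases with $a$. So for $a\le a_*$,
$$(a/a_*)^2\le b/a\le1,\qquad \|W\|\le2a\sqrt m .$$
Set $\gamma_*=2a_*\sqrt m$. Then
$$\gamma_*^4=\frac{256}{(\sqrt m-2)^2}\le\frac{1024}{m}<\frac{2^{13}}\Delta .$$

If $\gamma\ge\gamma_*$, take $a=a_*$. The four blocks are then equal, so by symmetry every edge is lost. This proves part 3, and part 2 in this case.

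If $\gamma<\gamma_*$, take $a=\gamma/(2\sqrt m)$. The loss is at least
$$\frac{b^2}{4a^2}\ge\frac14\Big(\frac\gamma{\gamma_*}\Big)^4\ge2^{-15}\Delta\gamma^4 .$$

Finally, MD removes every edge that UTF-SR removes in these networks. ∎

These constructions use tuned gains. An implementation, however, must treat sufficiently small coefficients as zero. The relevant quantity is then the *margin*
$$\mu_{ki}=\min_{T,U}|\beta_{ki}(T,U)| .$$
We show that random gains reach the scale of Theorem 4 with no tuning.

Let $W=\sigma Z$, where $Z$ is an $m\times m$ matrix of independent standard Gaussians. Almost surely every edge is tested and every conditioning set is allowed. Let $\kappa_m$ be the median of $m^{-3/2}M$, where
$$M=\max_{T\not\ni k,\ U\not\ni i}\ \sum_{l\in T,\,j\in U}Z_{li}Z_{lj}Z_{kj}.$$
This median does not depend on $(k,i)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(m^{-c})$ for every $c$.

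**Theorem 5 (Sharp threshold for random gains).** *For large $m$ we have $1/4\le\kappa_m\le3$. Fix $0<\eta<1$, let $0<\sigma^2\le m^{-3/2}\log m$, and put $\tau=\kappa_m\sigma^3m^{3/2}$. Then w.o.p., simultaneously for all edges:*

1. *if $|W_{ki}|\ge(1+\eta)\tau$, then $\mu_{ki}\ge\eta|W_{ki}|/4$;*
2. *if $|W_{ki}|\le(1-\eta)\tau$, then $\mu_{ki}\le\sigma\exp(-m/\log^7m)$.*

Since $\gamma=\|W\|$ is of order $\sigma\sqrt m$, the threshold $\tau$ is of order $\gamma^3$. The last part of the proof adapts the second moment method used for number partitioning by Karmarkar et al. (1986).

*Proof.* We use two standard Gaussian estimates (Davidson and Szarek, 2001).

- A $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$.
- A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Kt$ with probability at most $2e^{-t^2/2}$.

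By a union bound, it suffices to treat one edge. Condition on $\zeta=Z_{ki}$. Since (3) is odd in row $k$, we may assume $\zeta\ge0$. Let $u$ be the rest of column $i$ of $Z$, let $v$ be the rest of row $k$, and let $B$ be the remaining matrix. Put $\lambda=\sigma^2m^{3/2}\le\log m$ and
$$f(T,U)=\beta_{ki}(T,U)/\sigma=\zeta-\sigma^2v_U^\top B_{TU}^\top C^{-1}u_T,\qquad C=I+\sigma^2B_{TU}B_{TU}^\top .$$
All estimates below are uniform in $\zeta$ and $\sigma$. W.o.p.,
$$\|u\|,\|v\|,\|B\|\le3\sqrt m,\qquad \max_j|v_j|\le\log m. \tag{7}$$
Then $\|C^{-1}-I\|\le9\sigma^2m$, and for all $T,U$,
$$\big|f(T,U)-\zeta+\sigma^2u_T^\top B_{TU}v_U\big|\le243\,\sigma^4m^{5/2}=o(\lambda). \tag{8}$$

*Step 1: the threshold.* We have $M=\max_{T,U}u_T^\top B_{TU}v_U$. On the set where the three norms in (7) are at most $3\sqrt m$, this function is $27m$-Lipschitz. Extend it to a globally Lipschitz function with the same constant and apply concentration. This gives, w.o.p.,
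$$M=\kappa_mm^{3/2}+O(m\log m). \tag{9}$$

With probability tending to one, $M\le\|u\|\|B\|\|v\|\le(2+o(1))m^{3/2}$. For a lower bound, take all rows and those columns $j$ with $v_j(B^\top u)_j>0$. The positive part of a product of two independent standard Gaussians has mean $1/\pi$. By the law of large numbers, $M\ge(1/\pi-o(1))m^{3/2}$ with probability tending to one. This proves the bounds on $\kappa_m$.

By (8) and (9), $f(T,U)\ge\zeta-\kappa_m\lambda-o(\lambda)$ for all $T,U$, which proves part 1. From now on, assume $\zeta\le(1-\eta)\kappa_m\lambda$.

*Step 2: an update formula.* For a set $J$ of columns disjoint from $U$, the Woodbury identity gives
$$f(T,U\cup J)=f(T,U)-\sigma^2(v_J-q_J)^\top(I+Q_J)^{-1}p_J, \tag{10}$$
where
$$p_J=B_{TJ}^\top C^{-1}u_T,\qquad q_J=\sigma^2B_{TJ}^\top C^{-1}B_{TU}v_U,\qquad Q_J=\sigma^2B_{TJ}^\top C^{-1}B_{TJ}\succeq0 .$$

*Step 3: coarse cancellation.* Reserve a fixed set $R$ of $\lceil m/\log m\rceil$ columns. W.o.p. $\|v_R\|\le2\sqrt{|R|}$. Take $T,U^*$ attaining $M$. By (7) and (9), $\|u_T\|\ge\sqrt m/40$.

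Delete from $U^*$ the reserved columns, and also the columns with $|B_{Tj}^\top u_T|>\sqrt m\log^2m$. This changes $u_T^\top B_{TU^*}v_{U^*}$ by at most
$$9m\|v_R\|+\log m\cdot\frac{81m^2}{\sqrt m\log^2m}=o(m^{3/2}).$$
By (8), the reduced set satisfies $f(T,U^*)<0\le f(T,\emptyset)$.

Add its columns one at a time. In (10), each addition has
$$|v_j-q_j|\le\log m+27\lambda,\qquad |p_j|\le\sqrt m\log^2m+81\lambda\sqrt m .$$
Each addition therefore changes $f$ by $O(\sigma^2\sqrt m\log^3m)$. Stop at the change of sign. We conclude that w.o.p. there is a pair $(T,U)$, with $U\cap R=\emptyset$, such that
$$|f(T,U)|\le\sigma^2\sqrt m\log^4m,\qquad \|u_T\|\ge\frac{\sqrt m}{40},\qquad \|u_T\|,\|v_U\|,\|B_{TU}\|\le3\sqrt m. \tag{11}$$

Whether a pair satisfies (11) does not depend on the reserved columns of $B$ or on $v_R$. Condition on all the other variables, and fix the first such pair in some predetermined order. The reserved variables are still independent standard Gaussians.

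*Step 4: fine cancellation.* The variables $p_j$, $j\in R$, are independent centered Gaussians with standard deviation
$$\rho=\|C^{-1}u_T\|\in[\sqrt m/50,\,3\sqrt m].$$
Each $q_j$ is a centered Gaussian with standard deviation at most $9\lambda/\sqrt m$. Call $j$ *good* if $\rho\le|p_j|\le2\rho$, an event of probability above $1/4$. W.o.p. at least $|R|/5$ columns are good, all $|q_j|\le m^{-1/2}\log^3m$, and $\|Q_R\|\le9\sigma^2m=o(1)$. Condition on such a $B$, so that only $v_R$ remains random.

Let $s=\lfloor m/\log^6m\rfloor$. The good columns contain at least $\log^4m$ disjoint groups, each consisting of $s$ pairs. Fix one group, and consider the sets $J$ that contain one column from each pair. By Hoeffding's inequality, at most a fraction $e^{-s/8}$ of them differ from a given one in fewer than $s/4$ pairs. A greedy choice therefore gives a family $\mathcal J$ with
$$|\mathcal J|\ge e^{s/8},\qquad |J\setminus J'|\ge s/4\quad\text{for distinct }J,J'\in\mathcal J .$$

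For $J\in\mathcal J$, define
$$b_J=\frac{(I+Q_J)^{-1}p_J}{\rho\sqrt s},\qquad 
\xi_J=\frac{f(T,U\cup J)}{\sigma^2\rho\sqrt s}=\frac{f(T,U)}{\sigma^2\rho\sqrt s}+q_J^\top b_J-v_J^\top b_J .$$
The vector $b_J$ is within $o(1)$ of $p_J/(\rho\sqrt s)$ in norm. Hence $1/2\le\|b_J\|\le3$, and the restriction of $b_J$ to $J\setminus J'$ has norm at least $1/3$. Also $\|q_J\|\le1$.

It follows that the $\xi_J$ are jointly Gaussian, with means in $[-4,4]$ and standard deviations in $[1/2,3]$. Since $\xi_{J'}$ does not involve $v_{J\setminus J'}$, the conditional standard deviation of $\xi_J$ given $\xi_{J'}$ is at least $1/3$. So the density of each $\xi_J$ on $[-1,1]$ is bounded below by a positive absolute constant. The densities of single variables and of pairs are bounded above by an absolute constant.

Let $Y$ count the sets $J\in\mathcal J$ with $|\xi_J|\le e^{-s/8}$, and put $t=e^{-s/8}|\mathcal J|\ge1$. Then $\mathbb EY\ge c_1t$ and $\mathbb EY^2\le c_2t^2$ for positive absolute constants $c_1,c_2$. By Cauchy–Schwarz, $\Pr(Y>0)\ge c_1^2/c_2$.

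Different groups use disjoint coordinates of $v_R$, so they succeed independently. W.o.p. one of them succeeds. Since $\sigma^2\rho\sqrt s\le1$, we obtain
$$\mu_{ki}\le\sigma e^{-s/8}\le\sigma\exp(-m/\log^7m)$$
for large $m$. ∎

The exponent in part 2 is optimal up to the logarithmic factor. Each edge has fewer than $4^m$ tests and $\zeta$ has bounded density, so w.o.p. all margins exceed $\sigma5^{-m}$.

**Corollary 6.** *Let $\sigma=m^{-\alpha}$ with $\alpha$ fixed. If $\alpha>3/4$, the fraction of edges with $\mu_{ki}\ge|W_{ki}|/8$ tends to one in probability. If $0<\alpha<3/4$, then w.o.p. every edge has $\mu_{ki}\le\exp(-m^\alpha)$.*

*Proof.* Take $\eta=1/2$. In the first case $\tau/\sigma\to0$, and part 1 of Theorem 5 applies.

In the second case, put $m'=\lfloor(\alpha m^{2\alpha}\log m)^{2/3}\rfloor$ and $\lambda'=\sigma^2(m')^{3/2}\sim\alpha\log m$. For large $m$ we have $m'\le m$ and $\lambda'\le\log m'$. W.o.p. all $|Z_{ki}|\le\lambda'/8$. For each edge, apply part 2 to a fixed $m'\times m'$ submatrix containing it. By Lemma 1, its margin in the whole network is no larger. A union bound and the inequality $m'/\log^7m'\ge m^\alpha$ finish the proof. ∎

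For example, under the usual normalization $\sigma=m^{-1/2}$, a tolerance of $e^{-\sqrt m}$ in Step 2 of UTF-SR removes all $m^2$ true edges.

## 5. Examples

The first example shows that total loss does not require direct feedthroughs. The second shows that, for the MD algorithm, it does not require short cycles.

**Example 7 (A strictly causal network).** Delay every edge of the cube:
$$w_k(t)=\sum_{j\ne k}x_j(t-1)+\varepsilon_k(t).$$
The graph $\overline G$ is unchanged. Identity (2), with the sources delayed, separates $w_2(0)$ from the past of $x_1$, given the present and past of $x_2,w_3,w_4$. The other two tests pass with $S=\emptyset$, since $x_1(0)$ is uncorrelated with its own past and with the present and past of $w_2$. The output is again empty, although regression on the strict past of all nodes recovers this network exactly.

**Example 8 (Cubic networks of large girth).** Fix $d\ge3$ and consider the Coxeter group
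$$\Gamma=\langle g_1,g_2,g_3\mid g_a^2=1,\ (g_ag_b)^{2d}=1\text{ for }a\ne b\rangle .$$
We use Tits' theorem (Björner and Brenti, 2005): every word can be reduced by braid moves and deletions of $g_ag_a$, and any two reduced words for an element are related by braid moves.

A braid move needs $2d$ letters, so the Cayley graph has no cycle shorter than $2d$. The edge $\{1,g_1\}$ lies on the two $4d$-cycles $\langle g_1,g_2\rangle$ and $\langle g_1,g_3\rangle$, which share only this edge. Their union is an induced subgraph, because any further neighbor has both $g_2$ and $g_3$ in its reduced words. The same holds at every edge.

The group $\Gamma$ is finitely generated and linear, hence residually finite (Mal'cev, 1940). Choose a normal subgroup of finite index whose nontrivial elements have even length greater than $10d$. The quotient Cayley graph is finite, cubic and bipartite, and it keeps the properties just listed. Let the even elements be sources, and give every edge the same gain $a>0$.

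For an edge $x_i\to w_k$, let $T$ and $U$ be the other sinks and sources on its two cycles. Let $B$ be the $(2d-1)\times(2d-1)$ lower bidiagonal matrix of ones, and let $\delta_l$ denote coordinate vectors. By (3),
$$\beta_{ki}(T,U)/a=1-2\,\delta_{2d-1}^\top B^\top(a^{-2}I+BB^\top)^{-1}\delta_1 .$$
This tends to $1$ as $a\to0$, and to $1-2(B^{-1})_{2d-1,1}=-1$ as $a\to\infty$. Some $a$ therefore makes it vanish for all edges at once, and MD returns the empty graph.

On the same network, UTF-SR returns the exact skeleton. The only sinks on which it may condition are children of $x_i$. There are no four-cycles, so $W_{kU}W_{TU}^\top=0$ and $\beta_{ki}=a$. The restriction to neighbors, introduced to save computation, here decides between losing every edge and losing none.

This exact output is nevertheless flagged, because the three parents of a sink form a triangle of $\overline G$ that loses all its edges. Thus, contrary to the last assertion of the main theorem of Dimovska and Materassi (2020), a flag does not imply a false negative. Our proofs do not use that assertion.

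## 6. Conclusions

Without information on the gains, a flagged output can be the whole skeleton or the empty graph. For networks driven by white noise, a gain bound $\gamma$ gives it a quantitative meaning. Every edge stronger than $70\gamma^3$ is present, and the missing energy is at most a fraction $10^4\Delta\gamma^4$ of the total. Both orders are optimal, and random networks attain the cubic scale at almost exponentially fine precision.

We have not optimized the constants or treated colored noise. The negative results concern searches over fixed families of conditioning sets. They do not automatically extend to methods that shrink neighborhoods as edges are deleted, such as the PC algorithm.
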